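# The Exact Threshold for Structure Approximation of Most Probable Explanations with Arbitrary Priors and Soft Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structure approximation of the most probable explanation (MPE) in a Bayesian network is an assignment that resembles the MPE, whatever its probability. Kwisthout showed that such approximations are hard to find in unrestricted networks, and asked whether they can be easy in restricted networks where exact MPE is not. We answer this for every restriction on the probability tables, over any fixed finite set of values, provided that the graph and the single-variable factors (priors and soft evidence) remain arbitrary. For each family of tables and each metric on the values we identify a rational number $\rho$, computable when the family is finite. On $n$ unobserved variables, one randomized polynomial-time algorithm achieves expected distance at most $\rho n$. Unless $\mathsf{NP}=\mathsf{RP}$, none achieves $\rho n-n^\epsilon$ for any $\epsilon>0$. For the Hamming distance, $\rho$ is always one of $0,\frac12,\frac23,\frac34,\ldots$. For strictly positive tables without interchangeable values, either MPE is exactly solvable in polynomial time or $\rho$ is what one gets by guessing.

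## 1 Introduction

The most probable explanation of evidence $\mathbf e$ in a Bayesian network is an assignment $x$ to the unobserved variables that maximizes $\Pr(x,\mathbf e)$. Finding one is NP-hard. A user who wants a diagnosis may be content with an assignment that is close to an MPE, variable by variable. Following Hamilton et al. [8], this is called a *structure approximation*.

Kwisthout [13] proved hardness results for structure approximation of MPE in unrestricted networks. He left open whether some restriction, monotonicity for instance, admits good structure approximations while the exact problem stays intractable. He later studied restrictions on treewidth [14]. For individual problems such as 3SAT and Vertex Cover, Feige et al. [6] and Sheldon and Young [17] showed that getting noticeably more than half of a solution right is hard.

For restrictions on the tables, the *exact* problem is understood. When all single-variable factors are allowed, Kolmogorov and Živný [10], building on Takhanov [18], proved that every family of tables is either tractable or NP-hard. Recent work in this setting treats value approximation [12] and running time on bounded treewidth [7]. These results do not say how much of an optimal solution can be recovered in the NP-hard cases, and we know of no earlier classification that does.

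We give that classification, again with all single-variable factors allowed. Each family $\Gamma$ of tables determines a collection of *hard sets* of values. We give a polynomial-time algorithm, the same for all $\Gamma$, that shrinks the domain of every variable to a hard set while preserving an MPE. We then show that excluding even one value from a hard set of size at least two is NP-hard. It follows that running the algorithm and guessing within the remaining sets is optimal, up to an additive $n^\epsilon$, for every $\Gamma$ and every metric, unless $\mathsf{NP}=\mathsf{RP}$. The result also limits what any partial optimality method in the tradition of [9] can guarantee. The dichotomy for exact MPE is a special case, and its hardness side receives a short new proof.

Several ingredients are borrowed. Our links between pairs of values, and their composition, adapt the graphs of [10, 18]. Orienting such pairs within a given instance is an idea of Schlesinger [16]. Lemma 1 refines a standard reduction of non-submodularity to two variables [4]. Singleton arc consistency is from [5]; for its use along closed walks, compare [11]. The final reductions use padding as in [6, 17] and the pruning argument for membership comparable sets [1, 2, 15]. What is new is the criterion for hard sets, the algorithm that reaches them, and the gadgets that move hardness through a network while keeping every value of a set possible.

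Section 2 gives the definitions. Section 3 states the main theorem. We present the algorithm in Subsection 3.1, the lower bound in Subsection 3.2, and consequences in Subsection 3.3. Section 4 concludes.

## 2 Preliminaries

### 2.1 Bayesian networks with restricted tables

Fix a set $D$ of $c\ge2$ values. A *table* is a function $f:D^r\to\mathbb Q_{\ge0}$ with $r\ge2$, written out in full. Once the evidence is substituted into the conditional probability tables of a network, $\Pr(x,\mathbf e)$ is a product of tables and single-variable factors. Let $\Gamma$ be any set of tables, finite or infinite.

MPE($\Gamma$)
**Instance:** A set $\mathbf M$ of $n$ variables and a factorization $\Pr(x,\mathbf e)\propto\prod_{w\in\mathbf M}u_w(x_w)\prod_C f_C(x_C)$ that is not identically zero. The $u_w:D\to\mathbb Q_{\ge0}$ are arbitrary. Each $f_C\in\Gamma$ is applied to a tuple $x_C$ of distinct variables. Factors may be repeated.
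**Output:** An assignment $x\in D^{\mathbf M}$ that maximizes $\Pr(x,\mathbf e)$.

Every such product comes from a Bayesian network. Make each $w$ a root with prior proportional to $u_w$, and give each factor $f_C$ an observed binary child with likelihood proportional to $f_C$. For a variable that is not a root, $u_w$ represents soft evidence.

We work with costs $\varphi=-\log f$, so that an MPE minimizes the total cost $E(x)$. A tuple is *feasible* if its cost is finite. Finite costs lie in $\mathbb G=\{\log q:q\in\mathbb Q_{>0}\}$, a dense subgroup of $\mathbb R$. We may add to any variable a *unary cost* with values in $\mathbb G\cup\{\infty\}$.

We use one algorithm from the literature. A *tournament* $\prec$ on a set orients each pair of distinct elements; it need not be transitive. Given a tournament for each variable, let $x\wedge y$ and $x\vee y$ take the lower and the higher of the two values in each coordinate.

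**Fact 1 (Cohen, Cooper and Jeavons [3]; see also [10, 19]).** *Over a fixed finite domain, a sum of tabulated functions with values in $\mathbb Q\cup\{\infty\}$ can be minimized in polynomial time if tournaments are given for which every summand satisfies*
$$\varphi(x\wedge y)+\varphi(x\vee y)\le\varphi(x)+\varphi(y)\quad\text{for all }x,y.\tag{1}$$

Different variables may have different subsets of $D$ as domains, with different tournaments. This reduces to a single tournament by taking the disjoint union of the finitely many possibilities.

Fact 1 also holds for costs in $\mathbb G$. Distinct total costs are logarithms of distinct rationals of polynomial length, so they differ by at least $2^{-\mathrm{poly}}$. Approximate the finite entries of each summand by rationals, within a much smaller $\eta=2^{-\mathrm{poly}}$. By linear programming, find rational entries within $\eta$ of these that satisfy (1). The program is feasible, since the true entries solve it. A minimizer of the new sum minimizes the original one.

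### 2.2 Structure approximation

Let $d$ be a rational-valued metric on $D$, and put $d(x,y)=\sum_w d(x_w,y_w)$. The discrete metric gives the Hamming distance $d_H$. For $D=\{1,\dots,c\}$, the metric $|a-b|$ gives the lattice distance $d_L$ of [13].

**Definition 1.** *An algorithm* achieves distance $h(n)$ *if, on every instance with sufficiently large $n$, the expected distance from its output to the nearest MPE is at most $h(n)$.*

The expectation is over the algorithm's random choices. We allow it to draw from fixed rational distributions.

If a value is known only to lie in a nonempty set $P\subseteq D$, the best guess has worst-case expected error
$$r_d(P)=\min_p\ \max_{a\in P}\ \sum_{z\in D}p(z)\,d(z,a),$$
where $p$ ranges over distributions on $D$. This *radius* is the value of a rational linear program. For $d_H$ it is $1-1/|P|$, and for $d_L$ it is $(\max P-\min P)/2$.

### 2.3 Links and hard sets

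Let $\varphi$ be the cost function of a table, let $i\ne j$ be coordinates, and let $X=X_1\times\dots\times X_r\subseteq D^r$ be a box. Write $\varphi_X(a,a')$ for the least cost of a tuple $x\in X$ with $x_i=a$ and $x_j=a'$, or $\infty$ if there is none. We say that $(a,b)\to(a',b')$ is a *link* from $i$ to $j$ if
$$\varphi_X(a,a')+\varphi_X(b,b')<\varphi_X(a,b')+\varphi_X(b,a').\tag{2}$$
The link lies *within* any box that contains $X$. Informally, changing coordinate $i$ from $a$ to $b$ pushes coordinate $j$ from $a'$ towards $b'$. A link remains a link when it is read from $j$ to $i$, and when both pairs are reversed.

A *channel from $P$ to $P'$* consists of a table of $\Gamma$, a box $P_1\times\dots\times P_r$, and coordinates $i\ne j$ with $P_i=P$ and $P_j=P'$. Its *relation* is the set of pairs $(x_i,x_j)$ over all feasible tuples $x$ in the box. We require that every element of $P$ is related to some element of $P'$. The links of the channel are the links from $i$ to $j$ within its box.

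A *chain* is a nonempty sequence of channels with one link chosen in each. Each channel starts at the set where the previous one ends, and each link starts at the pair where the previous one ends. The relation of a chain is the composition of the relations of its channels.

**Definition 2.** *The* frustrated *pairs $(L,P)$, with $L\subseteq P\subseteq D$, are generated by two rules.*

- **(F1)** *$(L,P)$ is frustrated if, for some $a,b\in L$, a chain from $P$ to $P$ leads from $(a,b)$ to $(b,a)$ and relates every $z\in P$ to itself.*
- **(F2)** *$(L,P)$ is frustrated if some $(L',P')$ is frustrated, and a channel from $P$ to $P'$ links a pair in $L$ to a pair in $L'$ and relates every element of $L'$ to some element of $L$.*

*A nonempty set $P\subseteq D$ is* hard *for $\Gamma$ if $(\{a,b\},P)$ is frustrated for all distinct $a,b\in P$.*

Singletons are vacuously hard. The condition on the relation in (F1) matters, as the following example shows.

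*Example 1.* Let $D=\{0,1,2,3\}$. Let $\Gamma$ consist of the symmetric table with $f(0,1)=2$, with $f(0,0)=f(1,1)=f(2,3)=1$, and with all other entries zero. The link $(0,1)\to(1,0)$ shows that $\{0,1\}$ is hard.

Now consider the orders $0<1<2<3$ and $1<0<3<2$. Every link sends a pair that increases in one of them to a pair that increases in the other. So a chain that reverses a pair has odd length, whereas a chain that relates $2$ or $3$ to itself has even length. Also, a channel from a set that meets $\{2,3\}$ ends in such a set. Hence no $(L,P)$ with $P\cap\{2,3\}\ne\emptyset$ is frustrated, and $\{0,1\}$ is the only hard set with more than one element.

## 3 Structure approximation of MPE($\Gamma$)

Define
$$\rho=\rho(\Gamma,d)=\max\{r_d(P):P\text{ is hard for }\Gamma\}.$$

**Theorem 1.** *Fix a finite set $D$, a rational metric $d$ on $D$, and any set $\Gamma$ of tables over $D$.*

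(a) *A deterministic polynomial-time algorithm, independent of $\Gamma$, computes for each instance of* MPE($\Gamma$) *hard sets $P_w$ such that $\prod_wP_w$ contains an MPE. Consequently, a randomized polynomial-time algorithm achieves distance $\rho n$.*

(b) *Let $\epsilon>0$. If a randomized polynomial-time algorithm achieves distance $\rho n-n^\epsilon$ on* MPE($\Gamma$)*, then $\mathsf{NP}=\mathsf{RP}$. If a deterministic one does, then $\mathsf P=\mathsf{NP}$.*

(c) *For finite $\Gamma$, the hard sets and $\rho$ are computable from $\Gamma$ and $d$.*

In Example 1, half of the variables can be recovered in expectation, while a blind guess recovers a quarter.

### 3.1 Computing hard sets that contain an MPE

The algorithm rests on the fact that links account for every interaction within a table.

**Lemma 1.** *Partition the coordinates of $\varphi$ into $A$ and $B$. Suppose that*
$$\varphi(x)+\varphi(y)<\varphi(y_A,x_B)+\varphi(x_A,y_B).\tag{3}$$
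*Then for some $i\in A$ and $j\in B$ there is a link $(x_i,y_i)\to(x_j,y_j)$ from $i$ to $j$ within $\prod_k\{x_k,y_k\}$.*

*Proof.* Order this box coordinatewise, with $x$ at the bottom and $y$ at the top. Among the pairs $s\le t$ that satisfy (3), choose one that differs in the fewest coordinates. Both $s$ and $t$ are feasible, and they differ at some $i\in A$ and at some $j\in B$.

Suppose that $z$ is feasible, that $s\le z\le t$, and that $z$ is none of $s$, $t$, $(t_A,s_B)$, $(s_A,t_B)$. Minimality gives four inequalities, since the pair on each right-hand side differs in fewer coordinates than $s,t$:
$$\begin{aligned}
\varphi(z_A,s_B)+\varphi(s_A,z_B)&\le\varphi(s)+\varphi(z),\\
\varphi(t_A,z_B)+\varphi(z_A,t_B)&\le\varphi(z)+\varphi(t),\\
\varphi(t_A,s_B)+\varphi(z)&\le\varphi(z_A,s_B)+\varphi(t_A,z_B),\\
\varphi(z)+\varphi(s_A,t_B)&\le\varphi(s_A,z_B)+\varphi(z_A,t_B).
\end{aligned}$$
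Read in order, they show that all their terms are finite. Their sum contradicts (3) for $s,t$.

So the four listed tuples are the only ones in $X=\prod_k\{s_k,t_k\}$ that can be feasible. For this $X$ and the coordinates $i,j$, inequality (2) is exactly (3) for $s,t$. Finally, $(s_i,t_i)=(x_i,y_i)$ and $(s_j,t_j)=(x_j,y_j)$. ∎

The algorithm keeps a *list* $P_w\subseteq D$ for each variable. Initially $P_w$ holds the values of finite unary cost. A system of lists is *arc consistent* if, for each factor and each of its variables, every value in that variable's list occurs in a feasible tuple within the lists. A union of arc consistent systems is arc consistent. The largest arc consistent subsystem of given lists is found by repeatedly deleting unsupported values.

The algorithm applies the following steps until neither deletes anything. Step 2 is used only when Step 1 deletes nothing.

**Step 1.** For a variable $w$ and a value $z\in P_w$, replace $P_w$ by $\{z\}$ on trial and compute the largest arc consistent subsystem. If it has an empty list, delete $z$ from $P_w$.

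**Step 2.** For a variable $v$ and distinct $a,b\in P_v$, replace $P_v$ by $\{a,b\}$ on trial. Let $(L_w)$ be the largest arc consistent subsystem.

1. Find all links of all factors within the lists $L_w$. Join two variables if there is a link between them, and let $K$ be the connected component of $v$.
2. Form the *link graph*. Its nodes are the triples $(w,s,t)$ with $w\in K$ and distinct $s,t\in L_w$. Its edges are the links.
3. If some $(w,s,t)$ is connected to $(w,t,s)$, do nothing. Otherwise use Lemma 2 below to delete $a$ or $b$ from $P_v$.

Since Step 1 deletes nothing, in Step 2 all $L_w$ are nonempty and $L_v=\{a,b\}$.

**Lemma 2.** *Suppose that $\prod_wP_w$ contains an MPE, and that no node of the link graph is connected to its reverse. Then in polynomial time we can delete $a$ or $b$ from $P_v$ so that the lists still contain an MPE.*

*Proof.* Consider a factor $\varphi$. Let $A$ be its coordinates in $K$, let $B$ be the others, and fix a feasible tuple $t$ within the lists $L_w$. No link joins $A$ to $B$. For $x$ within these lists, apply Lemma 1 to the pair $x,t$ and to the pair $(x_A,t_B),(t_A,x_B)$. This gives
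$$\varphi(x)+\varphi(t)=\varphi(x_A,t_B)+\varphi(t_A,x_B),$$
also when some terms are infinite. Hence on $\prod_wL_w$ the total cost is $E_K+E'$. Here $E'$ does not depend on the variables in $K$, and $E_K$ is the sum of the unary costs in $K$ and the functions $\varphi(\cdot,t_B)$.

Reversal of pairs matches each component of the link graph with a different component. Choose one from each matched couple, and put $s\prec t$ at $w$ whenever $(w,s,t)$ lies in a chosen component. This defines a tournament on each $L_w$ with $w\in K$, and every link preserves the orientation.

Each $\varphi(\cdot,t_B)$ satisfies (1). Indeed, $x\wedge y$ and $x\vee y$ arise from $x$ and $y$ by exchanging the coordinates where $y_i\prec x_i$. If (1) failed, Lemma 1 would link such a coordinate to one with $x_j\prec y_j$. That link would reverse the orientation. Unary costs satisfy (1) with equality. So Fact 1 lets us minimize $E_K$.

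Every feasible assignment in $\prod_wP_w$ with $x_v\in\{a,b\}$ lies in $\prod_wL_w$. If $E_K$ is infinite everywhere, there is no such assignment, and we delete either value. Otherwise, say that the minimizer found gives $v$ the value $a$. Any MPE in $\prod_wP_w$ with $x_v=b$ can be overwritten on $K$ by this minimizer without increasing its cost. So we may delete $b$. ∎

*Proof (of Theorem 1(a) and (c)).* Step 1 removes no feasible assignment, and Step 2 preserves an MPE. There are at most $cn$ deletions. A table with $c^r$ entries has at most $2^{cr}$ boxes, which is polynomial in its size since $c$ is fixed. So the algorithm runs in polynomial time.

Consider the final lists. They are arc consistent, so each factor, together with these lists and two of its variables, is a channel. Fix $v$ and distinct $a,b\in P_v$, and let $(L_w)$ and $K$ be as in Step 2. Since nothing was deleted, the link graph has a path from some $(w,s,t)$ to $(w,t,s)$. This path is a chain from $P_w$ to $P_w$.

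Let $z\in P_w$. By Step 1 there is a system of nonempty arc consistent sublists whose list at $w$ is $\{z\}$. Start at $z$ and follow supporting tuples of this system along the path. On returning to $w$ we are at $z$ again. So the chain relates $z$ to itself, and $(L_w,P_w)$ is frustrated by (F1).

Now let $u,u'\in K$ be joined by a link, with $(L_{u'},P_{u'})$ frustrated. The lists $L$ are arc consistent, so the channel carrying this link relates every element of $L_{u'}$ to an element of $L_u$. By (F2), $(L_u,P_u)$ is frustrated. Since $K$ is connected, $(L_v,P_v)=(\{a,b\},P_v)$ is frustrated. Hence $P_v$ is hard.

To achieve distance $\rho n$, draw the value of each $w$ from a distribution that attains $r_d(P_w)$.

For (c), summarize a chain by its first and last sets, its first and last pairs, and its relation. There are finitely many summaries. For finite $\Gamma$ there are finitely many channels, so the attainable summaries can be found by graph search. This decides (F1). Close under (F2) and solve the linear programs for the radii. ∎

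### 3.2 Computational complexity

We show that nothing further can be excluded from a hard set. For $P\subseteq D$ with $|P|\ge2$, consider the following problem.

EXCLUDE($\Gamma,P$)
**Instance:** An instance of MPE($\Gamma$) and a variable $v$ that has the same value in all MPEs, this value lying in $P$.
**Output:** An element of $P$ other than that value.

**Theorem 2.** EXCLUDE($\Gamma,P$) *is NP-hard under Turing reductions if $P$ is hard for $\Gamma$. Otherwise it is solvable in polynomial time.*

We prove this by reduction from 3SAT, and we first build the gadgets. A function $g$ of two variables is *expressible* if it arises from an instance of MPE($\Gamma$) by minimizing the cost over all other variables. We view $g$ as a matrix. Unary costs let us add any element of $\mathbb G$ to a row or a column. We say that $g$ *carries* $(a,b)$ to $(a',b')$ if
$$g(a,a')=g(b,b')=0,\qquad g(a,b')>0,\qquad g(b,a')>0.$$

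**Lemma 3.** (i) *For every link of a channel, some expressible function carries the first pair to the second and is finite exactly on the relation of the channel.*

(ii) *Let $g_1$ carry $(a,b)$ to $(a',b')$ and let $g_2$ carry $(a',b')$ to $(a'',b'')$, both expressible. Then some expressible function carries $(a,b)$ to $(a'',b'')$ and is finite exactly on the composition of the relations $\{g_1<\infty\}$ and $\{g_2<\infty\}$.*

*Proof.* (i) Take one copy of the table and confine its variables to the box of the channel by infinite unary costs. Let $X$ witness the link. At each coordinate $k\ne i,j$, put a finite penalty on the values outside $X_k$. The resulting function $g$ is finite exactly on the relation. As the penalty grows, its four relevant entries tend to those of $\varphi_X$, so it eventually satisfies (2).

Shift rows $a$ and $b$ to get $g(a,a')=g(b,b')=0$. Then $g(a,b')+g(b,a')>0$, so some $\alpha\in\mathbb G$ has $-g(a,b')<\alpha<g(b,a')$. Add $\alpha$ to row $a$ and subtract it from column $a'$.

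(ii) Use $\min_{z'}\,[g_1(z,z')+\theta(z')+g_2(z',z'')]$, where $\theta$ is zero on $\{a',b'\}$ and is finite but sufficiently large elsewhere. ∎

The *marginal* of a variable at $z$ is the least cost of an assignment that gives it the value $z$.

**Definition 3.** *A* switch *on $P$ with* signal *$h:P\to\mathbb G$ is a polynomial-time map from 3-CNF formulas $\psi$ to instances of* MPE($\Gamma$) *with a distinguished root variable. The marginal of the root must be infinite outside $P$. On $P$ it must equal $\kappa_\psi+h$ if $\psi$ is satisfiable and $\kappa_\psi$ otherwise, for some finite constant $\kappa_\psi$.*

Identifying the roots of two switches on $P$ adds their signals. The next lemma moves a switch through a binary function.

**Lemma 4.** *Let $g$ be expressible on $P\times P'$, and let $L\subseteq P$ and $L'\subseteq P'$. Suppose that*

- *every row of $g$ has a finite entry,*
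- *every column in $L'$ has a finite entry in a row of $L$, and*
- *$g$ carries a pair in $L$ to a pair in $L'$.*

*If $P'$ has a switch whose signal is nonconstant on $L'$, then $P$ has a switch whose signal is nonconstant on $L$.*

*Proof.* Call two columns in $L'$ *parallel* if, on the rows of $L$, they are finite in the same places and differ there by a constant. This is an equivalence relation. By the third assumption it has at least two classes. The given signal $h'$ also splits $L'$ into at least two classes. Two nontrivial partitions of a set always separate a common pair. So there are nonparallel $s,t\in L'$ with $\eta=h'(s)-h'(t)>0$.

Take $2N$ copies of the switch with a common root. Give this root unary cost $0$ at $s$, cost $N\eta$ at $t$, and a sufficiently large finite cost on the rest of $P'$. If $\psi$ is unsatisfiable, the marginal at $s$ is at least $N\eta$ below all others. If $\psi$ is satisfiable, the same holds for $t$.

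Attach a new root through $g$. Up to an additive constant, its marginal is one of two fixed functions: $m_N^0$ in the unsatisfiable case and $m_N^1$ in the satisfiable case. Both are finite on $P$. Normalize so that the least marginal of the old root, before attaching $g$, is zero. Then both functions are bounded below by $\min g$. Moreover, as $N\to\infty$,
$$m_N^0(z)\to g(z,s),\qquad m_N^1(z)\to g(z,t),$$
where the limits may be infinite. Adding the unary cost $-m^0_N$ gives a switch on $P$ with signal $h_N=m_N^1-m_N^0$.

Suppose that every $h_N$ is constant on $L$. A row of $L$ that is finite in column $s$ bounds these constants from below. A row of $L$ that is finite in column $t$ bounds them from above. Passing to the limit shows that $s$ and $t$ are parallel, a contradiction. So some fixed $N$ gives the required switch. ∎

**Lemma 5.** *If $(L,P)$ is frustrated, then $P$ has a switch whose signal is nonconstant on $L$.*

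*Proof.* We use induction on Definition 2. Rule (F2) is handled by Lemmas 3(i) and 4.

For (F1), apply Lemma 3 to the chain, and add the resulting function to its transpose. This gives a symmetric expressible $g$ on $P\times P$ with
$$g(a,b)=0,\qquad g(a,a)>0,\qquad g(b,b)>0,\qquad g(z,z)<\infty\ \text{ for all }z\in P.$$
Consider the graph on $P$ whose edges are the pairs where $g$ is finite. It has a loop at every vertex, and $a,b$ lie in one component. Let $Z$ consist of $a$, $b$ and one representative of every other component.

*A switch on $Z$.* Restrict $g$ to $Z\times Z$. Subtract $g(z,z)$ from each row $z\ne a$, and add $g(b,b)$ to column $a$. The resulting function $\hat g$ has
$$\hat g(a,a)=\gamma:=g(a,a)+g(b,b)>0.$$
It is zero at $(a,b)$, at $(b,a)$, and at $(z,z)$ for $z\ne a$. It is infinite elsewhere.

Given $\psi$, take new variables $q,q'$. Add the literal $q$ to every clause, and add the clause $\neg q\vee q'$. Let $k$ be the resulting number of clauses. Form the usual graph with a vertex for each occurrence of a literal, and with edges inside clauses and between complementary literals. This graph is connected, and its independence number is $k$. Without the vertex $q'$, its independence number is $k$ if $\psi$ is satisfiable and $k-1$ otherwise. Add a root adjacent only to $q'$.

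Make each vertex a variable confined to $Z$, with unary cost $-\gamma$ at $a$ and $0$ elsewhere. Put $\hat g$ on each edge. Since the graph is connected, a feasible assignment is of one of two kinds.

- It is constant with a value in $Z\setminus\{a,b\}$, and costs $0$.
- It takes only the values $a,b$, and costs $-\gamma(|U|-e(U))$. Here $U$ is the set of vertices with value $a$, and $e(U)$ counts the edges inside $U$.

Removing from $U$ a non-root endpoint of such an edge does not increase the cost. So we may assume that $U$ is independent. The marginal of the root at $b$ is therefore $-\gamma k$. At $a$ it is $-\gamma(k+1)$ if $\psi$ is satisfiable and $-\gamma k$ otherwise. Add unary cost $\gamma k$ to the root at $a$ and $b$. This gives a switch on $Z$ whose signal is $-\gamma$ at $a$ and zero elsewhere.

*A switch on $P$.* Compose $2c$ copies of $g$ by Lemma 3(ii). The result carries $(a,b)$ to $(a,b)$. Because of the loops, it is finite on all pairs from a common component. Its restriction to $P\times Z$ therefore has a finite entry in every row. Lemma 4, with $\{a,b\}$ in the roles of both $L$ and $L'$, gives a switch on $P$ whose signal separates $a$ from $b$. ∎

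*Proof (of Theorem 2).* Suppose that $P$ is not hard. Confine $v$ to $P$ and run the algorithm of Theorem 1(a). The final list of $v$ is hard, so it is a proper subset of $P$. Output an element of $P$ outside it.

Suppose that $P$ is hard. By Lemma 5, each pair in $P$ is separated by the signal of some switch on $P$. Finitely many hyperplanes do not cover the positive integer vectors, so some positive integer combination $h$ of these signals is injective. Write $P=\{s_0,\dots,s_k\}$ with $\Delta_t=h(s_{t-1})-h(s_t)>0$ for $1\le t\le k$.

Given formulas $\psi_1,\dots,\psi_k$, attach two copies of this switch for each of them to a common root. Add a unary cost $\theta$ with $\theta(s_t)-\theta(s_{t-1})=(2t-1)\Delta_t$. If exactly $T$ of the formulas are satisfiable, the marginal $m$ of the root satisfies
$$m(s_t)-m(s_{t-1})=(2t-1-2T)\,\Delta_t .$$
This is negative for $t\le T$ and positive for $t>T$. So the root has value $s_T$ in every MPE, and an oracle for EXCLUDE($\Gamma,P$) returns an index $t\ne T$.

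Now take any formulas $\chi_0,\dots,\chi_k$. Let $\psi_j$ be a 3-CNF formula that is satisfiable exactly when $\chi_j\vee\dots\vee\chi_k$ is. If some $\chi_i$ is satisfiable, then $T$ is the largest such $i$. So the oracle lets us discard one of the $k+1$ formulas while keeping a satisfiable one, if there is one.

To decide 3SAT, maintain a collection of at most $k$ restrictions of the input formula. Split each on the next Boolean variable, and discard formulas in this way until at most $k$ remain. When all variables are set, evaluate the survivors. This takes polynomial time and finds a satisfying assignment whenever one exists. ∎

*Proof (of Theorem 1(b)).* We may assume that $\rho>0$. Choose a hard $P$ with $r_d(P)=\rho$, so that $|P|\ge2$. We use the supposed algorithm to solve EXCLUDE($\Gamma,P$).

Write the cost of the given instance as $E(z,x)$, where $z$ is the value of $v$ and $x$ assigns the other $n_0$ variables. Let $s$ be the value of $v$ in the MPEs. Form the instance of MPE($\Gamma$) on $n=N+n_0$ variables with cost
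$$\sum_{i=1}^N E(z_i,x).$$
Its minimum is $N\min E$. So each of its minimizers minimizes every summand, and has $z_1=\dots=z_N=s$.

Choose $N$, polynomial in $n_0$, so large that the guarantee of the algorithm applies and $n^\epsilon\ge\rho n_0+1$. The expected distance is then at most $\rho N-1$. Let $p$ be the distribution of the algorithm's output at a uniformly chosen $z_i$, and put $\ell(a)=\sum_zp(z)\,d(z,a)$. Then
$$\ell(s)\le\rho-\frac1N,\qquad\text{whereas}\qquad\max_{a\in P}\ell(a)\ge r_d(P)=\rho .$$
By Hoeffding's inequality, polynomially many runs estimate every $\ell(a)$ within $1/(3N)$, with exponentially small failure probability. The element of $P$ with the largest estimate is then different from $s$.

By Theorem 2 we obtain $\mathsf{NP}\subseteq\mathsf{BPP}$, and hence $\mathsf{NP}=\mathsf{RP}$. For a deterministic algorithm, one run gives $\ell$ exactly, and $\mathsf P=\mathsf{NP}$ follows. ∎

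### 3.3 Hamming distance, ordered variables and positive tables

For the Hamming distance only the size of the hard sets matters.

**Corollary 1.** *Let $k$ be the largest size of a hard set for $\Gamma$. Then $\rho(\Gamma,d_H)=1-1/k$. If $k=1$, then* MPE($\Gamma$) *is solvable exactly in polynomial time. If $k\ge2$, it is NP-hard, and no randomized polynomial-time algorithm achieves distance $n/2-n^\epsilon$ for any $\epsilon>0$, unless $\mathsf{NP}=\mathsf{RP}$. Every $k\in\{1,\dots,c\}$ occurs.*

*Proof.* Only the last claim does not follow at once from Theorems 1 and 2. Let $D=\{1,\dots,c\}$ and $P=\{1,\dots,k\}$. Let $\Gamma$ consist of the table with $f(a,b)=a+b$ on $P\times P$ and zero elsewhere. For distinct $a,b\in P$ we have $(a+b)^2>4ab$, so $(a,b)\to(b,a)$ is a link. By (F1), $P$ is hard. Every channel starts at a subset of $P$, so no larger set is hard. ∎

Thus, unless $\mathsf{NP}=\mathsf{RP}$, a family of tables that allows 51% of the variables to be recovered allows all of them to be recovered.

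**Corollary 2.** *Let $D=\{1,\dots,c\}$, and let $\sigma$ be the largest value of $\max P-\min P$ over the hard sets of $\Gamma$. Then $\rho(\Gamma,d_L)=\sigma/2$. A deterministic polynomial-time algorithm achieves distance $\lceil\sigma/2\rceil\, n$, which matches the threshold when $\sigma$ is even.*

*Proof.* Apply Theorem 1. For the deterministic bound, output the rounded midpoint of each list. ∎

This bears on the suggestion in [13] that monotonicity might help. Take $k=c$ in the proof of Corollary 1. That table is realized by an observed node with $\Pr(\text{true}\mid a,b)=(a+b)/(2c+1)$, which increases in both parents. Yet all of $D$ is hard. So these monotone networks already have the thresholds $1-1/c$ and $(c-1)/2$ of blind guessing. For odd $c$, the rule of [13] that always picks the middle value attains the threshold for $d_L$.

For tables without zeros, the classification has a closed form. Call values $a,b$ *interchangeable* if, for every table of $\Gamma$ and every coordinate, replacing $a$ by $b$ in that coordinate multiplies the entry by a number that does not depend on the other coordinates.

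**Corollary 3.** *Let all tables in $\Gamma$ be strictly positive. If no sequence of links leads from a pair to its reverse, then* MPE($\Gamma$) *is solvable exactly in polynomial time. Otherwise, the hard sets are exactly the nonempty sets that contain no two distinct interchangeable values. In that case, if no two distinct values are interchangeable, then $\rho(\Gamma,d)=r_d(D)$ for every metric $d$.*

*Proof.* If there is no such sequence, (F1) never applies. Then no pair is frustrated and all hard sets are singletons.

If there is one, use the full box $D^r$ for each of its channels. All relations are then full, so $(D,D)$ is frustrated by (F1).

Let $a,b\in P$ be values that are not interchangeable. For some table and coordinate, the cost difference between $a$ and $b$ depends on the other coordinates. It then changes under some change of a single other coordinate. Fixing the remaining coordinates gives a link from $(a,b)$ in a channel from $P$ to $D$. The relation of this channel is full, so $(\{a,b\},P)$ is frustrated by (F2).

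If $a,b$ are interchangeable, the two sides of (2) are equal whenever the left side is finite. So no link starts at $(a,b)$ or $(b,a)$, and neither rule makes $(\{a,b\},P)$ frustrated. ∎

## 4 Conclusion

We have determined how closely an MPE can be approached in polynomial time for every family of tables over a fixed finite domain, with arbitrary single-variable factors and assuming $\mathsf{NP}\ne\mathsf{RP}$. There are intractable families in which one can do better than guessing. All of this gain is obtained by a single procedure: propagate zeros, solve exactly the unfrustrated components that appear when one variable is confined to two values, and guess among the values that remain.

Two questions are left open. First, our lower bounds use unrestricted graphs and freely chosen single-variable factors, so they do not cover classes that restrict either. Second, the threshold is attained by a randomized algorithm. For deterministic algorithms we have the same lower bound, but a matching algorithm only in special cases, such as even $\sigma$ in Corollary 2.

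## References

1. M. Agrawal and V. Arvind. Quasi-linear truth-table reductions to p-selective sets. *Theoretical Computer Science*, 158:361–370, 1996.
2. R. Beigel, M. Kummer, and F. Stephan. Approximable sets. *Information and Computation*, 120:304–314, 1995.
3. D. A. Cohen, M. C. Cooper, and P. G. Jeavons. Generalising submodularity and Horn clauses: Tractable optimization problems defined by tournament pair multimorphisms. *Theoretical Computer Science*, 401:36–51, 2008.
4. D. A. Cohen, M. C. Cooper, P. G. Jeavons, and A. A. Krokhin. The complexity of soft constraint satisfaction. *Artificial Intelligence*, 170:983–1016, 2006.
5. R. Debruyne and C. Bessière. Some practicable filtering techniques for the constraint satisfaction problem. In *Proceedings of IJCAI*, 1997.
6. U. Feige, M. Langberg, and K. Nissim. On the hardness of approximating NP witnesses. In *Proceedings of APPROX*, LNCS 1913, pages 120–131, 2000.
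7. J. Greilhuber, D. Marx, G. Osipov, M. Piecyk, P. Rzążewski, and S. Živný. Tight algorithms for conservative finite-valued CSPs parameterized by treewidth. arXiv:2611.16729, 2026.
8. M. Hamilton, M. Müller, I. van Rooij, and T. Wareham. Approximating solution structure. In *Dagstuhl Seminar Proceedings* 07281, 2007.
9. P. L. Hammer, P. Hansen, and B. Simeone. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Mathematical Programming*, 28:121–155, 1984.
10. V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs. *Journal of the ACM*, 60(2), 2013.
11. M. Kozik. Weak consistency notions for all the CSPs of bounded width. In *Proceedings of LICS*, 2016.
12. M. Kozik and S. Živný. Constant-factor approximation of MinCostCSP with a conservative majority polymorphism. arXiv:2607.10667, 2026.
13. J. Kwisthout. Structure approximation of most probable explanations in Bayesian networks. In *Proceedings of ECSQARU*, 2013.
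14. J. Kwisthout. Tree-width and the computational complexity of MAP approximations. *Journal of Artificial Intelligence Research*, 53:699–720, 2015.
15. M. Ogihara. Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 24:1068–1081, 1995.
16. D. Schlesinger. Exact solution of permuted submodular MinSum problems. In *Proceedings of EMMCVPR*, 2007.
17. D. Sheldon and N. E. Young. Hamming approximation of NP witnesses. *Theory of Computing*, 9:685–702, 2013.
18. R. Takhanov. A dichotomy theorem for the general minimum cost homomorphism problem. In *Proceedings of STACS*, 2010.
19. J. Thapper and S. Živný. The power of Sherali–Adams relaxations for general-valued CSPs. *SIAM Journal on Computing*, 46:1241–1279, 2017.
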